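# When Does Learning about Rules of Thumb Settle Down?

Claude

*Autonomous unpublished manuscript*

*Lettau and Uhlig (1999) characterize the strictly ranked strengths that classifier system learning approaches with positive probability from a suitable starting point. This paper obtains convergence with probability one from every starting point. Suppose that, in their model, competing rules face payoff risk and any two rules have equal or disjoint domains. Learning settles on a candidate attractor in every such problem if and only if the squared gains have an infinite sum. With payoff risk, such gains and arbitrary domains, the only alternative to settling is endless competition between rules with different domains.* (JEL C61, D83)

A list of possible learning outcomes is a prediction only if the learner ends up somewhere on it. Martin Lettau and Harald Uhlig (1999) study an agent who faces a dynamic decision problem, keeps a strength for each of several rules of thumb, and always follows the strongest applicable rule. Their Theorem 1 says that a vector of distinct strengths is a limit with positive probability, for some initial condition, exactly when it solves certain linear equations and passes a consistency check. It does not say whether an agent with given initial strengths reaches such a vector, or converges at all.

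This paper finds conditions under which their list is exhaustive (Section III). We assume that competing rules face some payoff risk, and we consider first rules whose domains are equal or disjoint. This case is greedy Q-learning by an agent who observes only the cell of a partition in which the state lies. The partition is arbitrary, and the observed process need not be Markov. If the gains $\gamma_t$ satisfy Lettau and Uhlig's assumptions and $\sum\gamma_t^2=\infty$, learning settles almost surely from every initial condition. For general domains, the same assumptions leave just one alternative: rules with different domains compete forever.

Neither the condition on gains nor the condition on domains can be relaxed (Section IV). For every admissible gain sequence with $\sum\gamma_t^2<\infty$, strengths can fail to converge in a six-state problem with equal or disjoint domains. Square summability, the customary assumption in convergence proofs, is therefore exactly what permits nonconvergence in this class. And whenever two domains overlap without being equal, there are problems in which learning never settles.

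The closest recent work is by Philippe Jehiel and Aviman Satpathy (2026), for random menus, and by Satpathy (2026), for Markov decision problems. They use logit choice and harmonic visit-count gains. Satpathy proves almost sure convergence under a covariance condition on feedback. With a common menu in all states, he also proves it for two classes or under an envelope condition. Both papers exhibit cycles. For Q-learning with partial observation, Satinder Singh et al. (1994) obtain convergence when behavior is held fixed, and Onno Eberhard et al. (2026) do so for a modified algorithm under a structural condition on the environment. With $\epsilon$-greedy behavior, Geoffrey Gordon (1996) finds persistent switching, and Aditya Gopalan and Gugan Thoppe (2022) describe limit sets by a differential inclusion. These models include exploration, so their results and ours are not nested. Our convergence theorem lets behavior respond to the strengths and restricts neither the direction nor the size of the resulting feedback. We know of no earlier result that identifies its threshold for the gains.

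Three ingredients have precedents. That a greedy learner never corrects an abandoned assessment is central to Rajiv Sarin and Farshid Vahid (1999), who use a constant gain in a static problem, and to the hot stove effect of Jerker Denrell and James March (2001). We treat Markov noise by the Poisson equation, following Michel Métivier and Pierre Priouret (1984). The pooling of states in our example resembles that in the oscillation examples of Gordon (1996) and of Kenny Young and Richard Sutton (2020).

## I. A Stylized Example

An agent leaves home each day to run errands at two places. The first errand is unpleasant and the second is pleasant, whichever place comes first. Rule 1 says to begin at place 1, and rule 2 says to begin at place 2. The agent also keeps one strength for each place, without recording whether it was visited first or second.

While rule 1 is used, place 1 comes to look bad and place 2 good. Rule 1 is credited with the strength of place 1, so it weakens until it falls below the frozen strength of rule 2. Rule 2 takes over and initially gains strength, because place 2 still looks good. Eventually it suffers the same fate.

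Whether this continues forever depends on a small effect. At each handover the losing rule drops below its rival by an amount of order $\gamma_t$, so the next handover occurs at a slightly lower level. A round lasts on the order of $1/\gamma_t$ dates. The handover level therefore falls by about $\gamma_t^2$ per date. If $\sum\gamma_t^2$ is small, the level hardly moves and the alternation persists. If the sum is infinite, the level falls until one rule never returns to it. The following sections prove both statements and show that the second is general.

## II. Learning with Rules of Thumb

The model is that of Lettau and Uhlig (1999, Sections II and IV). There is a set $S$ of $n$ states, a discount factor $0<\beta<1$, and $K$ rules. Rule $k$ prescribes an action on a nonempty *domain* $D_k\subseteq S$, and the domains cover $S$. Using rule $k$ in state $s$ yields utility $u(s,k)$ and leads to $s'$ with probability $\pi(s'\mid s,k)$. All these probabilities are at least some $p>0$. The gains are positive and nonincreasing, with

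$$
\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^{\nu}<\infty\quad\text{for some }\nu\ge2. \tag{1}
$$

These assumptions hold throughout.

An initial condition consists of a date $t_0$, a state, and strengths $\theta_{t_0}\in\mathbb R^K$. At date $t$ the agent uses a strongest applicable rule $k_t$. Ties are broken by a lottery, possibly degenerate, that depends only on the set of tied rules. With $e_k$ the $k$th unit vector,

$$
\theta_{t+1}=\theta_t+\gamma_t\delta_te_{k_t},\qquad
\delta_t=u(s_t,k_t)+\beta\max_{k:\,s_{t+1}\in D_k}\theta_{t,k}-\theta_{t,k_t}. \tag{2}
$$

A *rule choice* $\kappa$ assigns an applicable rule to each state. Let $\mu_\kappa$ be the resulting invariant distribution. A vector $\theta$ is a *candidate attractor* if there is a $\kappa$ such that

$$
\sum_{s:\,\kappa(s)=k}\mu_\kappa(s)\Big[u(s,k)+\beta\sum_{s'}\pi(s'\mid s,k)\theta_{\kappa(s')}-\theta_k\Big]=0 \tag{3}
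$$

for each rule $k$ that $\kappa$ uses, and

$$
\theta_{\kappa(s)}>\theta_j\qquad\text{whenever }s\in D_j\text{ and }j\ne\kappa(s). \tag{4}
$$

These are equation (17) and the consistency condition of Lettau and Uhlig. Equation (3) uniquely determines the strengths of the rules in use. We impose no ordering beyond (4). The rule choices that arise are exactly those for which their algorithm terminates successfully.

Learning *settles* if $\theta_t$ converges to a candidate attractor. By (4), the agent then follows one rule choice from some date onward.

The *menu* of a state is the set of rules applicable there. A problem is *risky* if, for every menu with at least two rules, each of those rules has nonconstant utility across the states with that menu. A utility shock that no domain distinguishes is enough. If each such menu occurs in at least two states, all utility functions outside finitely many hyperplanes are risky.

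The rules form a *partition system* if any two domains are equal or disjoint. The distinct domains are then called *blocks*.

## III. Asymptotic Behavior

**THEOREM 1:** *Suppose that the problem is risky and $\sum_t\gamma_t^2=\infty$. From every initial condition, almost surely exactly one of the following occurs.*

*(i) Learning settles.*

*(ii) There are a state $s$ and two rules with different domains, each of which is among the strongest rules applicable at $s$ at infinitely many dates.*

*In particular, learning settles almost surely if the rules form a partition system.*

**THEOREM 2:** *(a) Suppose that $\sum_t\gamma_t^2<\infty$. For every $\beta$ there are a risky problem with six states, a partition system of four rules, and an initial state and strengths, such that the probability that $\theta_t$ fails to converge tends to one as $t_0\to\infty$.*

*(b) Fix any domains, two of which overlap without being equal. There are a discount factor, transition probabilities, initial strengths and a nonempty open set of utilities for which learning never settles, for any gains with $\gamma_{t_0}\le1$. This set contains risky problems whenever the domains admit any.*

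Thus, among gains satisfying (1), learning settles almost surely in all risky partition systems from all initial conditions **if and only if** $\sum\gamma_t^2=\infty$. For $\gamma_t=t^{-\rho}$ with $0<\rho\le1$, the condition is $\rho\le1/2$.

To describe the argument, consider a partition system with blocks $S_b$. Let $b(s)$ be the block of $s$, and put $b_t=b(s_t)$. A *leader* of block $b$ is a strongest rule in it, and $y_b(t)$ is its strength. The *floor* $m_b(t)$ is the second-highest strength, counting multiplicity. It is $-\infty$ if the block has one rule. The *lead* is $y_b(t)-m_b(t)$. Since only leaders are updated, floors never rise.

Date $t$ is a *contest* in block $b=b_t$ if the strength of the rule used is at most $m_b(t)$, either before or after its update. The *overshoot* is

$$
o_t=\big(m_b(t)-y_b(t)-\gamma_t\delta_t\big)^+ .
$$

The sum of all strengths, leaving out one leader per block, falls by exactly $o_t$. Strengths are bounded, so

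$$
\sum_t o_t\quad\text{is bounded by a constant.} \tag{5}
$$

We show that infinitely many contests would contradict (5). There are two obstacles. First, utilities take finitely many values, so a falling strength might land almost exactly on the floor. We rule this out by comparing histories that differ in one past state. Second, contests might become ever rarer as a floor approaches a solution of (3). We handle this by giving extra weight to overshoots near those solutions. The proof of Theorem 1 is in the Appendix.

## IV. The Role of the Assumptions

### A. Square-Summable Gains

**PROOF OF THEOREM 2(a):**

We formalize Section I. The states are $(b,+)$ and $(b,-)$ for $b=0,1,2$, with utilities $+1$ and $-1$ respectively. Rules 1 and 2 apply on $S_0=\{(0,\pm)\}$. Each of $S_1=\{(1,\pm)\}$ and $S_2=\{(2,\pm)\}$ has a single rule. With probability $\zeta$ the next state is uniform. Otherwise, for $k=1,2$,

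$$
(0,\pm)\xrightarrow{\text{rule }k}(k,-),\qquad (k,-)\to(3-k,+),\qquad (k,+)\to(0,\pm),
$$

where the last sign is a fair coin flip. Constants in $O(\cdot)$ depend only on $\beta$. We fix $\zeta>0$ small and then take $t_0$ large.

Put $a=\beta/(1+\beta+\beta^2)$. If $\zeta=0$ and rule $k$ is always used, the invariant distribution is unique and (3) reads

$$
y_0=\beta y_k,\qquad y_k=-1+\beta y_{3-k},\qquad y_{3-k}=1+\beta y_0 .
$$

Hence $y_0=-a$. By continuity, for small $\zeta$ the solution for either rule has $y_0<-2a/3$.

Start in state $(1,+)$, with both rules in $S_0$ at strength $-a/2$ and with $y_1=y_2=a/4$. All strengths stay bounded by $1/(1-\beta)$ in absolute value.

*Step 1: The sum $T_t=y_0(t)+y_1(t)+y_2(t)$ does not fall far below zero.* Divide time into windows $[t_i,t_{i+1})$ whose gains sum to $\epsilon_i\in[\zeta,2\zeta]$. In a window, let $f(s,k)$ and $f(s)$ be the gain-weighted frequencies of state-rule pairs and of states. Then

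$$
f(s')=\sum_{s,k}f(s,k)\pi(s'\mid s,k)+\text{error}. \tag{6}
$$

Indeed, replacing $s_t$ by $s_{t+1}$ changes a frequency by at most $\gamma_{t_i}/\zeta$, by summation by parts. The remaining error is a martingale sum with variance at most $\zeta^{-2}\sum_{t_i\le t<t_{i+1}}\gamma_t^2$. By Chebyshev's inequality, the errors tend to zero almost surely. They are also at most $\zeta$ in all windows, with probability tending to one as $t_0\to\infty$.

On that event, (6) shows that $f(k,-)$ and $f(3-k,+)$ both equal the frequency of rule $k$ up to $O(\zeta)$, and that $f(0,+)=f(0,-)+O(\zeta)$. Each block therefore has frequency $1/3+O(\zeta)$, and mean utility is $O(\zeta)$. Strengths move by $O(\zeta)$ within a window, and $T_{t+1}-T_t=\gamma_t\delta_t+o_t$. Thus

$$
T_{t_{i+1}}\ge T_{t_i}-\epsilon_i\Big(\frac{1-\beta}{3}T_{t_i}+O(\zeta)\Big).
$$

Since $T_{t_0}=0$, induction gives $T_{t_i}\ge-C_1\zeta$ for all $i$, where $C_1$ depends only on $\beta$.

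*Step 2: The floor hardly moves.* We always have $m_0(t)\le-a/2$. A window that starts with $y_0>-a/3$ therefore contains no contest.

Consider a window that starts with $y_0\le-a/3$ and $T\ge-C_1\zeta$. For small $\zeta$ we can choose $k\in\{1,2\}$ with $y_k(t_i)\ge0$. At a date with $s_t\in S_0$, condition on everything through the choice of $k_t$ except the sign of $s_t$. This sign is a fair coin flip, because neither $\theta_t$ nor the lottery depends on it. When rule $k$ is used, the conditional mean of $\delta_t$ is

$$
\beta y_k(t)-y_0(t)+O(\zeta)\ge a/4. \tag{7}
$$

The $\delta_t$ are bounded and $\gamma_t\le\gamma_{t_i}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find a constant $\omega>0$ for which

$$
\exp\big(-\omega(\theta_{t,k}-\theta_{t_i,k})/\gamma_{t_i}\big)
$$

is a supermartingale over the window. By the maximal inequality, the largest fall of $\theta_{t,k}$ below its starting value has expectation at most $\gamma_{t_i}/\omega$. The rival rule is updated only when it is at least as strong as rule $k$. So the expected fall of the floor in this window is $O(\gamma_{t_i})$.

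Monotonicity of the gains gives

$$
\sum_i\gamma_{t_i}\le\gamma_{t_0}+\zeta^{-1}\sum_{t\ge t_0}\gamma_t^2\longrightarrow0 .
$$

By Step 1 and Markov's inequality, with probability tending to one we have $T_{t_i}\ge-C_1\zeta$ for all $i$ and $m_0(t)\ge-2a/3$ for all $t$.

*Step 3: On this event, strengths almost surely do not converge.* Suppose they do. If rules 1 and 2 have different limits, one is eventually unused. If their limits agree, then $\lim y_0\le-a/2$, and (7) holds at all late dates for one fixed $k$. Gain-weighted sums of bounded martingale differences converge because $\sum\gamma_t^2<\infty$. Convergence of $\theta_{t,k}$ then forces $\sum_t\gamma_t1\{k_t=k\}<\infty$.

In either case the frequency of one rule tends to zero. By (6), state frequencies tend to the invariant distribution under the other rule. Summing (2) over a window and passing to the limit shows that $\lim y(t)$ solves (3) for that rule. Hence $\lim y_0(t)<-2a/3$, which contradicts $y_0\ge m_0$. ∎

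### B. Overlapping Domains

Lettau and Uhlig (1999, Section VI.B) give a two-rule example with no strictly ranked attractor. A similar conflict can be built into any overlapping domains.

**PROOF OF THEOREM 2(b):**

Choose $j,k$ such that $D_j\cap D_k$ and $D_j\setminus D_k$ are nonempty. Give each rule its own action, let states be independent and uniform, and take $\beta=1/(32n)$. Define reference utilities as follows. Rule $k$ earns $0$. Rule $j$ earns $-2n$ on $D_j\cap D_k$ and $1$ on $D_j\setminus D_k$. Every other rule earns $-3n$. Allow any utilities within $1/8$ of these. Start $j$ and $k$ at strength $0$, and the other rules at $-3n$.

By induction, continuation terms are at most $1/8$ in absolute value, and each strength stays within $1/4$ of the interval spanned by its reference utilities. In this closed region only $j$ or $k$ can win on $D_j\cup D_k$, and $|\theta_k|\le1/4$.

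Suppose the region contains a candidate attractor. By (4), $\theta_j\ne\theta_k$. If $\theta_j>\theta_k$, rule $j$ wins throughout $D_j$, and (3) gives $\theta_j\le-3/4$. If $\theta_j<\theta_k$, it wins exactly on $D_j\setminus D_k$, and (3) gives $\theta_j\ge3/4$. Both cases are contradictory. Finally, risky utilities are dense whenever they exist. ∎

### C. Payoff Risk

The risk assumption cannot simply be dropped. Take one state and two rules that both pay zero and start at positive strengths, with gains below one. Both strengths converge to zero, and the limit violates (4).

## V. Conclusion

For risky partition systems with $\sum\gamma_t^2=\infty$, the candidate attractors of Lettau and Uhlig account for the long run with probability one. Which candidate is reached can depend on initial strengths and on luck, and it need not solve the dynamic program. We have not described the strengths in case (ii) of Theorem 1. Nor does that theorem cover competing rules with constant utility, such as rules that apply in a single state.

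## APPENDIX

Claims 1–5 concern a risky partition system with $B$ blocks. The general case is deduced at the end.

There are finitely many histories up to any date, so by conditioning we may assume $\gamma_t\le1$. Choose $Z\ge\max|u|/(1-\beta)$ bounding the initial strengths in absolute value. By (2), it bounds all later strengths. Put $H=2\max|u|+2Z$, and use the maximum norm. Then $|\delta_t|\le H$ and $\|y(t+1)-y(t)\|\le H\gamma_t$. A contest requires a lead of at most $H\gamma_t$.

The letters $c,C$ denote positive constants that depend only on the problem and $Z$. The *length* of an interval $[t,t')$ is $\tau(t,t')=\sum_{t\le r<t'}\gamma_r$. Condition (1) implies

$$
\sum_t\exp(-c\gamma_t^{-x})<\infty\qquad\text{for all }c,x>0. \tag{A1}
$$

We use Azuma's inequality in its maximal form: a martingale that starts at zero and has increments bounded by $c_i$ reaches absolute value $x$ with probability at most $2\exp(-x^2/(2\sum c_i^2))$.

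For a rule $k$ in block $b$, let $s_k^+$ and $s_k^-$ maximize and minimize $u(\cdot,k)$. Put $\Delta_k=u(s_k^+,k)-u(s_k^-,k)\le H$, and let $\Delta>0$ bound all positive $\Delta_k$ from below. The smallest possible value of $\delta_t$ when $k$ is used at $y$ is

$$
a_k(y)=u(s_k^-,k)+\beta\min_{b'}y_{b'}-y_b .
$$

This function has Lipschitz constant at most 2. Fix, in order,

$$
q=\frac{p}{2K},\qquad \alpha=\frac{q\Delta}{8},\qquad \text{an odd integer }L>1+\frac{12H}{\alpha},
$$

$$
\epsilon=\min\Big\{\frac{\alpha}{(8B+4)H},\frac{q(1-\beta)}{16}\Big\},\qquad
\epsilon'=\frac{q\epsilon}{4L},\qquad \eta=\frac{\epsilon'q(1-\beta)}{32}.
$$

Let $g_j=(1-\eta)^j$. *Epoch* $j$ consists of the dates with $g_{j+1}<\gamma_t\le g_j$, and $\Lambda_j$ is its length. Thus

$$
\sum_t\gamma_t^2\le\sum_jg_j\Lambda_j. \tag{A2}
$$

Within epoch $j$ we write $\gamma$ for $g_j$, so that $\gamma/2<\gamma_t\le\gamma$. We disregard finitely many early epochs, so $\gamma$ is as small as needed.

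### A. Intervals without Contests

If $\kappa$ selects one rule $\kappa_b$ from each block, let $y^\kappa\in\mathbb R^B$ be the solution of (3). Put $\lambda=p(1-\beta)$.

**Claim 1:** *Almost surely, the following holds for all sufficiently large $t$. Let $[t,t')$ contain no contest, and let $\kappa$ select leaders at date $t$.*

*(a) We have $\|y(t')-y^\kappa\|\le C(e^{-\lambda\tau(t,t')}+\gamma_t^{1/3})$.*

*(b) Suppose that $[t,t']$ lies in one epoch, $\tau(t,t')\ge\gamma^{-1/4}$, and $\Delta_{\kappa_b}>0$. Let $\ell(y)$ be $y_b$, or $y_b-y_{b'}$ with $b'\ne b$. Then $\ell(y(r))<\ell(y^\kappa)$ for some $r\in[t,t']$.*

**PROOF:**

Until the next contest, $y$ coincides with the process $Y$ that starts at $y(t)$ and always uses $\kappa$. It suffices to bound probabilities for $Y$. Its states follow a fixed transition matrix $P$, and

$$
Y_{r+1}=Y_r+\gamma_rF(s_r,s_{r+1},Y_r),\qquad
F(s,s',y)=e_{b(s)}\big[u(s,\kappa_{b(s)})+\beta y_{b(s')}-y_{b(s)}\big].
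$$

The stationary mean of $F$ is $\bar F(y)=-A(y-y^\kappa)$, where

$$
A_{bb'}=\sum_{s\in S_b}\mu_\kappa(s)\big[1\{b=b'\}-\beta P(s,S_{b'})\big].
$$

We have $\|A\|\le2$, and $I-\gamma_rA$ is nonnegative with row sums at most $1-\lambda\gamma_r$. Hence $\Phi(t',t)=\prod_{t\le r<t'}(I-\gamma_rA)$ satisfies

$$
\|\Phi(t',t)\|\le e^{-\lambda\tau(t,t')},\qquad
\sum_{t\le r<t'}\gamma_r\|\Phi(t',r+1)\|\le1/\lambda. \tag{A3}
$$

Since $P$ is irreducible, the Poisson equation

$$
G(s,y)-\sum_{s'}P(s,s')G(s',y)=\sum_{s'}P(s,s')F(s,s',y)-\bar F(y)
$$

has a solution that is affine in $y$. The vectors

$$
\xi_{r+1}=F(s_r,s_{r+1},Y_r)-\bar F(Y_r)+G(s_{r+1},Y_r)-G(s_r,Y_r)
$$

are bounded martingale differences. For $X_r=Y_r-y^\kappa+\gamma_rG(s_r,Y_r)$, substitution gives

$$
X_{r+1}=(I-\gamma_rA)X_r+\gamma_r\xi_{r+1}+O(\gamma_r^2+\gamma_r-\gamma_{r+1}).
$$

By (A3) and monotonicity of the gains,

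$$
Y_{t'}-y^\kappa=\Phi(t',t)(Y_t-y^\kappa)+R_{t,t'}+O(\gamma_t),\qquad
R_{t,t'}=\sum_{t\le r<t'}\gamma_r\Phi(t',r+1)\xi_{r+1}. \tag{A4}
$$

(a) If $\tau(t,t')\le2$, summation by parts gives $\|R_{t,t'}\|\le C\max_{v\le t'}\|\sum_{t\le r<v}\gamma_r\xi_{r+1}\|$. The squared gains in this range sum to at most $2\gamma_t$. By Azuma's inequality, the maximum over the whole range exceeds $\gamma_t^{1/3}$ with probability at most $C\exp(-c\gamma_t^{-1/3})$. By (A1) and Borel–Cantelli, eventually every interval without contests and of length at most 2 satisfies

$$
\|y(t')-y^\kappa\|\le e^{-\lambda\tau(t,t')}\|y(t)-y^\kappa\|+C\gamma_t^{1/3}.
$$

Split a longer interval into pieces of length between 1 and 2, apart from a shorter last piece. Iterating and summing the geometric series proves (a).

(b) Put $T=1+\lambda^{-1}\log(1/\gamma)$, and take $v<v'$ in the epoch with $T\le\tau(v,v')\le2T$. Start $Y$ at $v$, conditional on any history. By (A4),

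$$
\ell(Y_{v'})-\ell(y^\kappa)=U+O(\gamma),\qquad U=\ell(R_{v,v'}).
$$

Here $EU=0$. Azuma's inequality and (A3) give $EU^2\le C\gamma$ and $EU^4\le C\gamma^2$.

We next bound $EU^2$ from below. If $s_r=s_{r+1}=s\in S_b$, the terms in $G$ cancel, and

$$
\ell(\xi_{r+1})=u(s,\kappa_b)-(1-\beta)Y_{r,b}-\ell(\bar F(Y_r)).
$$

Given the path through $r-1$, the vector $Y_r$ is the same for all $s_r\in S_b$. So this expression has absolute value at least $\Delta/2$ for one of the states $s^\pm_{\kappa_b}$. Consequently $\Pr(|\ell(\xi_{r+1})|\ge\Delta/2)\ge p^2$ for $v<r<v'$.

Now $\|\Phi(v',r+1)-I\|\le2\tau(r+1,v')$. There are therefore at least $c/\gamma$ dates $r$ for which $|\ell(\Phi(v',r+1)\xi_{r+1})|\ge\Delta/4$ with probability at least $p^2$. Orthogonality gives $EU^2\ge c\gamma$.

By Hölder's inequality, $E|U|\ge(EU^2)^{3/2}/(EU^4)^{1/2}\ge c\sqrt\gamma$. The negative part of $U$ has mean $E|U|/2$. The Paley–Zygmund inequality then yields $\Pr(U\le-c\sqrt\gamma)\ge c$. For small $\gamma$, it follows that $\ell(Y_{v'})<\ell(y^\kappa)$ with conditional probability at least $c$.

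An interval of length $\gamma^{-1/4}$ starting at $t$ contains at least $\gamma^{-1/4}/(2T)-1$ consecutive pieces of this kind, with deterministic endpoints. So (b) fails at $t$ with probability at most $C\exp(-\gamma^{-1/5})$. Apply (A1) and Borel–Cantelli. ∎

### B. Frequent Contests

We will use the following consequence of (2).

> (*) Given the history through the choice of $k_{t-1}$, the vector $\theta_t$ and the distribution of $k_t$ depend on $s_t$ only through its block.

Call an interval within an epoch *typical* if every subinterval with $N\ge\epsilon'/\gamma$ dates contains at least $qN$ visits to each state and, for each block $b$, at least $qN$ dates with $s_r=s^+_{k_r}\in S_b$.

Each of these events has conditional probability at least $p/K=2q$ at every date. For the second kind of event, use (*) and the fact that the lottery gives some leader probability at least $1/K$. By Azuma's inequality, a given count falls short with probability at most $2e^{-q^2N/2}$. Summing over $N\ge\epsilon'/\gamma$ and over starting dates, (A1) shows that almost surely all late epochs are typical.

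**Claim 2:** *Let $[t,t']$ lie in one epoch, with $[t,t')$ typical and of length at least $\epsilon$. Suppose that $a_{k_r}(y(r))\ge-2\alpha$ at every visit $r\in[t,t')$ to block $b$. Then $t'$ is not a contest in $b$.*

**PROOF:**

We may assume that $b$ has at least two rules. At each visit to $b$ we have $\delta_r\ge-2\alpha+\Delta\,1\{s_r=s^+_{k_r}\}$. With $N=t'-t$,

$$
y_b(t')-y_b(t)\ge\gamma N(q\Delta/2-2\alpha)\ge2\alpha\epsilon .
$$

Since $m_b(t')\le y_b(t)$, the lead at $t'$ is at least $2\alpha\epsilon>H\gamma$. ∎

Cut each epoch into consecutive *cells*, each the shortest interval of length at least $\epsilon$. Cells have length less than $2\epsilon$, and a remainder shorter than $\epsilon$ is left over. A cell is *busy* if it contains a contest and *idle* otherwise.

Call date $t$ *costly* if $o_t\ge\alpha\gamma/4$, or if the rule used has lead at most $\alpha\gamma/4$ and $a_{k_t}(y(t))\le-\alpha$.

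**Claim 3:** *Almost surely, $\sum_t\gamma_t1\{t\text{ is costly}\}<\infty$. In a typical epoch, any $2B+1$ consecutive busy cells contain a costly date.*

**PROOF:**

Suppose the second condition for a costly date holds with rule $k$. If also $s_t=s_k^-$ and $s_{t+1}$ lies in a block with the smallest $y_{b'}(t)$, then $o_t\ge\alpha\gamma/2-\alpha\gamma/4$. By (*), the probability that $o_t\ge\alpha\gamma/4$ is therefore at least $p^2$ times the probability of the second condition. Hence $\gamma_t\Pr(t\text{ is costly})\le C\,Eo_t$, and (5) proves the first statement.

Suppose $2B+1$ consecutive busy cells contain no costly date. Two of the $B+1$ odd-numbered cells contain contests in the same block $b$, at dates $t<t'$ with a full cell between them.

Let $k$ be used in $b$ at some $r\in(t,t')$, and let $r_0\ge t$ be the last contest in $b$ before $r$. If the updated strength at $r_0$ exceeded $m_b(r_0)$, the rule used at $r_0$ had lead zero and has led ever since, so it is $k$. Otherwise the lead at the next visit to $b$ is at most $o_{r_0}<\alpha\gamma/4$, and the rule used at that visit is $k$.

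Either way, $k$ was used during $[t,r]$ with lead at most $\alpha\gamma/4$. That date was not costly, so $a_k>-\alpha$ there. Across these cells $a_k$ changes by at most $(8B+4)H\epsilon\le\alpha$. Thus $a_k(y(r))\ge-2\alpha$. Claim 2, applied to $[t+1,t')$, contradicts the contest at $t'$. ∎

### C. Isolated Contests

Let $d_b(x)=\min_\kappa|x-y_b^\kappa|$. Define

$$
\Psi_t=\sum_b\ \sum_x\int_{-Z}^{x}d_b(z)^{-3/4}\,dz,
$$

where $x$ runs over the date-$t$ strengths in block $b$, leaving out one leader. The singularities are integrable, so $\Psi_t$ is bounded. It changes only at positive overshoots, when it falls by the integral of $d_b^{-3/4}$ over $[m_b(t)-o_t,m_b(t)]$.

Let $t^-$ be the last date with $\tau(t^-,t)\ge\epsilon$. If $t^-$ and $t+L$ lie in the epoch of $t$, let $\mathcal E_t$ be the event that:

- $[t^-,t)$ is typical and contains no contest;
- the lead at date $t$ in block $b=b_t$ is at most $H\gamma$;
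- its leader $k$ satisfies $a_k(y(t))\le-\alpha$.

The leader is unique, because $b$ was visited during $[t^-,t)$. For other dates let $\mathcal E_t$ be empty. On $\mathcal E_t$, put

$$
W_t=\big(d_b(m_b(t))+\gamma\big)^{-3/4},
$$

and put $W_t=0$ elsewhere.

**Claim 4:** *Almost surely, $\sum_t\gamma_tW_t<\infty$.*

**PROOF:**

Since $\Psi$ is bounded and nonincreasing, it suffices to prove

$$
\gamma\,EW_t\le C\,E(\Psi_t-\Psi_{t+L}). \tag{A5}
$$

Fix a history $h$ in $\mathcal E_t$, ending with the state $s_t$.

*Step 1: Change one past state.* At least $q\epsilon/\gamma$ dates $i\in[t^-,t)$ have $s_i=s_k^-$. For each, form $h^i$ by replacing $s_i$ with $s_k^+$ and keeping all other states and rules. By (*), strengths through date $i$ are unchanged. At date $i+1$ the vector $y$ is higher by $\gamma_i\Delta_ke_b$. At each later date $r<t$, the difference is multiplied by

$$
M_r=I-\gamma_re_{b_r}(e_{b_r}-\beta e_{b_{r+1}})^{\top}.
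$$

These matrices are nonnegative, with row sums at most one. Inductively, leaders in $h^i$ are at least as strong as in $h$. So no contest is created, the same rules are used, and floors are unchanged. Only two transition probabilities change, which gives

$$
\Pr(h^i)\ge p^2\Pr(h). \tag{A6}
$$

If the lead in $b$ at date $t$ is $\gamma x$ in $h$, it is $\gamma x_i$ in $h^i$, where

$$
x_i=x+\frac{\gamma_i}{\gamma}\Delta_kw_i\le2H,\qquad w_i=(M_{t-1}\cdots M_{i+1})_{bb}.
$$

*Step 2: The numbers $x_i$ are spread out.* Define $w_r$ by the same formula for all $r\in[t^-,t)$. The row vector $e_b^\top M_{t-1}\cdots M_{r+1}$ is nonnegative and has sum at most one. Its $b$th entry is $w_r\ge1-2\epsilon$, so its other entries are at most $2\epsilon$. Multiplying it by $M_r$ gives

$$
w_r-w_{r-1}\ge
\begin{cases}
\gamma_r(1-\beta)(1-2\epsilon),&b_r=b,\\
-2\epsilon\gamma_r,&b_r\ne b.
\end{cases}
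$$

If $i-i'\ge\epsilon'/\gamma$, typicality yields

$$
w_i-w_{i'}\ge\gamma(i-i')\Big(\frac{q(1-\beta)}4-2\epsilon\Big)\ge4\eta .
$$

Since $1-\eta<\gamma_i/\gamma\le1$ throughout the epoch,

$$
x_i-x_{i'}\ge3\eta\Delta\qquad\text{whenever }i-i'\ge\epsilon'/\gamma. \tag{A7}
$$

*Step 3: Continue along a path that lowers the leader.* Let $s^\circ=s_k^-$ if $b$ has the smallest coordinate of $y(t)$ in $h$. Otherwise choose $s^\circ$ in a block with the smallest coordinate. Consider the continuation whose next $L$ states are $s_k^-,s^\circ,s_k^-,s^\circ,\ldots$. It has probability at least $p^L$, whichever rules are used.

For each step $r$ of this continuation that starts in block $b$, let $\hat\delta_r$ be the value of $\delta_r$ for rule $k$, computed at the vector $y(t)$ of history $h$. Put $\hat\delta_r=0$ for the other steps, and set

$$
J_l=\sum_{t\le r<t+l}\frac{\gamma_r}{\gamma}\hat\delta_r,\qquad 1\le l\le L.
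$$

These numbers do not depend on $i$. The first step contributes at most $H$. All later steps contribute nonpositive amounts, and at least $(L-1)/2$ of them contribute at most $-\alpha/2$. Hence $J_L<-2H$, and $x_i+J_L<0$.

Call $i$ *good* if $|x_i+J_l|\ge\eta\Delta$ for every $l$. By (A7), each $l$ excludes at most $2\epsilon'/\gamma$ dates. At least $q\epsilon/\gamma-2L\epsilon'/\gamma=q\epsilon/(2\gamma)$ dates are therefore good.

Follow the continuation after $h^i$, for a good $i$. The vector $y$ stays within $(L+1)H\gamma$ of its date-$t$ value in $h$, even if contests occur in other blocks. Up to and including the first contest in $b$, the strength of $k$ after $l$ steps is thus

$$
m_b(t)+\gamma(x_i+J_l)+O(\gamma^2).
$$

That contest occurs at the first $l$ with $x_i+J_l<0$, and its overshoot is at least $\eta\Delta\gamma/2$. Since $d_b$ has Lipschitz constant one,

$$
E(\Psi_t-\Psi_{t+L}\mid h^i)\ge c\gamma W_t(h). \tag{A8}
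$$

*Step 4: Count.* The pair $(h^i,i)$ determines $h$, and $[t^-,t)$ has at most $4\epsilon/\gamma$ dates. So each history arises from at most $4\epsilon/\gamma$ pairs $(h,i)$. Summing over $h$ and good $i$, (A6) and (A8) give

$$
\frac{q\epsilon}{2\gamma}\,p^2c\gamma\,EW_t\le\frac{4\epsilon}{\gamma}\,E(\Psi_t-\Psi_{t+L}).
$$

This is (A5). ∎

### D. Contests Stop

**Claim 5:** *Suppose that $\sum_t\gamma_t^2=\infty$. Almost surely, there is a $\kappa$ such that eventually $\kappa_b$ is the only leader of each block $b$, and $y(t)\to y^\kappa$. Moreover, for each $\ell$ as in Claim 1(b), we have $\ell(y(t))<\ell(y^\kappa)$ at arbitrarily late dates.*

**PROOF:**

Fix a path on which the preceding almost sure statements hold, and suppose it has infinitely many contests. Floors are monotone and there are finitely many pairs $(b,\kappa)$. So there is a $\chi>0$ such that, at all late dates and for every pair,

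$$
m_b(t)\ge y_b^\kappa\qquad\text{or}\qquad m_b(t)\le y_b^\kappa-\chi. \tag{A9}
$$

We first show that a late interval $[t,t')$ without contests, with $[t,t']$ in one epoch, has length less than $\gamma^{-1/4}$. Otherwise, let $\kappa$ select its leaders. Claim 1(b) gives $m_b(t)<y_b^\kappa$ in every block with at least two rules. Then $m_b(t)\le y_b^\kappa-\chi$ by (A9). Apply Claim 1(a) from $t$ to the next contest, in whichever epoch it occurs. Every lead at that contest is at least $\chi/2>H\gamma$, which is impossible.

Now take a late epoch and discard its last cell. For each date $t$ in the remaining cells, $t+L$ lies in the epoch. Divide these cells into maximal busy runs and maximal idle runs. We have just shown that an idle run of $Q$ cells satisfies $Q\epsilon<\gamma^{-1/4}$.

Suppose such an idle run is followed by a busy run whose first contest is at $t$, in block $b$, with rule $k$. Then $\mathcal E_t$ holds. Only its last condition needs checking. If $a_k(y(t))>-\alpha$, then $a_k\ge-2\alpha$ throughout $[t^-,t)$, and Claim 2 excludes the contest.

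With $\kappa$ selecting the leaders during the idle run, Claim 1(a) gives

$$
|m_b(t)-y_b^\kappa|\le H\gamma+C(e^{-\lambda Q\epsilon}+\gamma^{1/3}).
$$

It follows that

$$
W_t\ge c\min\{e^{3\lambda Q\epsilon/4},\gamma^{-1/4}\}\ge c'Q \tag{A10}
$$

for a constant $c'>0$.

By Claim 3, the number of cells in a busy run is at most $2B$ plus $2B+1$ times its number of costly dates. By (A10), $CW_t$ covers both the term $2B$ and the preceding idle run. An initial busy run and a final idle run leave at most $C\gamma^{-1/4}$ cells uncounted. Therefore

$$
g_j\Lambda_j\le Cg_j^{3/4}+C\sum_{t\text{ in epoch }j}\gamma_t\big(W_t+1\{t\text{ is costly}\}\big).
$$

The right side is summable by Claims 3 and 4. This contradicts (A2), so contests stop.

Every block is visited infinitely often, so each eventually has a fixed unique leader $\kappa_b$. Letting first $t'$ and then $t$ tend to infinity in Claim 1(a) gives $y(t)\to y^\kappa$. Finally, $\sum g_j\Lambda_j=\infty$ while $\sum g_j^{3/4}<\infty$. Infinitely many epochs thus have $\Lambda_j\ge2g_j^{-1/4}$, and Claim 1(b) gives the last assertion. ∎

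**PROOF OF THEOREM 1:**

By (4), cases (i) and (ii) exclude each other. Suppose (ii) fails. Then there are a date $t_1$ and an assignment of one domain to each menu such that, from $t_1$ onward, all strongest rules in each menu have the assigned domain. There are only countably many choices of $t_1$, the history up to $t_1$, and the assignment. Fix one.

Group states into blocks according to the domain assigned to their menu. Restrict the rules with that domain to the corresponding block, and delete all other rules. This gives a partition system. It is risky, because each block contains all states that share a menu with any of its states.

From $t_1$ onward, the two systems have the same transition probabilities, lotteries and updates as long as the assignment is respected. Claim 5 therefore holds almost surely on the event that the assignment is respected forever. The surviving rules define a rule choice $\kappa$, and their limit strengths solve (3). All other strengths are eventually constant.

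It remains to check (4). Let $j\ne\kappa(s)$ be applicable at a state $s$ in block $b$. The menu of $s$ has at least two rules, so $\Delta_{\kappa_b}>0$. If $j$ is eventually unused, its final strength is at most $y_b(t)$ at all late dates. Claim 5 with $\ell(y)=y_b$ shows that it is strictly below $y_b^\kappa$. If $j=\kappa_{b'}$ for another block, then $y_b(t)-y_{b'}(t)\ge0$ at all late dates. Claim 5 with $\ell(y)=y_b-y_{b'}$ gives $y_b^\kappa>y_{b'}^\kappa$. Thus learning settles.

In a partition system, all rules applicable at a state have the same domain, so (ii) cannot occur. ∎
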